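# Complete Causal Inference in the Presence of Latent Variables Takes Doubly Exponential Time in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes (1991) proposed to infer causes from a distribution P by finding what is common to all directed acyclic graphs, with any number of latent variables, that have a faithful distribution with marginal P. The FCI algorithm uses only the conditional independence relations of P, and runs in time polynomial in the size of the probability table. We determine the cost of using all of P.

Given the table of n discrete variables, deciding whether any such graph exists is NEXP-hard, and deciding whether X causes Y in all of them is coNEXP-hard. This holds for strictly positive tables with a bounded number of values per variable. If faithfulness is required only among the measured variables, the problems are complete for these classes. Consequently, with no unproved complexity assumption, there is a c > 0 such that every sound and complete deterministic procedure takes at least $2^{2^{cn}}$ steps on infinitely many tables. We also show that every upward closed family of subsets of r causal claims is exactly the set of combinations left possible by some table over O(r) variables.

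## 1 Introduction

When experiments are impossible and common causes may have gone unmeasured, a claim that X causes Y must be defended against every structure that could have produced the data. Spirtes (1991) made this precise. The candidates are the directed acyclic graphs that have a faithful distribution whose marginal is the measured distribution P. A conclusion is warranted when it holds in every candidate. His Fast Causal Inference Algorithm (FCI) finds warranted conclusions from the conditional independence relations of P, and Zhang (2008) proved that with further rules it finds every edge mark those relations determine.

Spirtes also asked, in his Question 3, whether the independence relations determine if P has a candidate at all. Bell's theorem shows that they do not (Wood and Spekkens 2015). So P contains information that FCI discards, and one may hope for a successor to FCI that uses it and completes the original program.

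We will prove that no such successor is efficient, even if it is handed the entire table of P and its running time is measured against the size of that table. By that standard FCI is polynomial, since there are at most n²2ⁿ independence tests to perform. Theorem 2 shows that deciding whether a candidate exists is NEXP-hard. Theorem 3 shows that deciding whether one variable causes another is coNEXP-hard. Both are exact classifications when faithfulness is assumed only for the measured variables. Theorem 4 shows that the possibilities left open by a distribution cannot in general be recorded in a graph over the measured variables. Theorem 5 shows that coNP-hardness remains at the accuracy afforded by a sample of size polynomial in the table.

These are worst-case results about discrete variables, and the graphs involved are dense. All follow from one construction, described in Theorem 1. The proofs are in the Appendix.

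## 2 Directed Acyclic Graphs and Explanations

Let **O** be a set of n measured variables, each with finitely many values and at least two. The **table** of a distribution P over **O** lists all N of its probabilities as fractions, so n ≤ log₂N. Distance between distributions is total variation distance.

We consider directed acyclic graphs (DAGs) whose vertices include **O**. The other vertices are latent. Their number is unrestricted, and their ranges may be any standard Borel spaces. X **causes** Y in G if G has a directed path from X to Y.

The **moral graph** of a set of vertices is the undirected graph on their ancestors (including themselves) that joins each vertex to its parents and joins any two parents of a common child. Disjoint sets **X** and **Y** are d-separated by **Z** exactly when **Z** separates them in the moral graph of **X** ∪ **Y** ∪ **Z** (Lauritzen et al. 1990). A distribution is **Markov** to G if every d-separation in G is a conditional independence, and **faithful** to G if the converse also holds.

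- G **generates** P if P is the marginal of a distribution Markov to G.
- G **matches** P if its d-separations among measured variables are exactly the conditional independence relations of P.
- G is a **weak explanation** of P if it generates and matches P.
- G is an **explanation** of P if P is the marginal of a distribution faithful to G.

Explanations are Spirtes's candidates. Every explanation is a weak explanation, and the weak notion is all that the correctness of FCI requires. We study two problems, each in a version for explanations and a version for weak explanations.

**Existence:** Given a table P, does P have an explanation?

**Causation:** Given a table P and measured variables X and Y, does X cause Y in every explanation of P?

NEXP is the class of problems solvable in nondeterministic time exponential in a polynomial of the input length, and coNEXP is the class of their complements. Hardness refers to deterministic polynomial-time many-one reductions.

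## 3 What the Independence Relations Omit

Three observations guide the construction.

First, suppose that several measured variables always agree and none influences another. Their common value must then come from latent causes of all of them. A table can therefore force the existence of a separate latent cause for each of exponentially many groups of measured variables.

Second, a variable with exponentially many latent parents has a mechanism with doubly exponentially many entries. Such a mechanism has room for the solution of a problem in NEXP.

Third, suppose that B is adjacent to A, A is adjacent to C, and B and C are separated by a set containing A. The independence relations may leave both edges unoriented. But if A has access to the latent causes of B, there is an arrowhead at A, and so A must cause C. We arrange that the table can be produced without this access exactly when a hard problem has a solution.

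## 4 Games

A **game with r switches** is a Boolean circuit φ whose input wires are divided into two blocks of **questions**, x and y, and blocks of **answers** g, f₀, f₁, …, f_r. Blocks may be empty. Let m be the number of question wires.

A set S ⊆ {1,…,r} **wins** if there are functions that make φ true for all x and y, where

1. g is a function of y;
2. f_j is a function of x, if j = 0 or j ∉ S;
3. f_j is a function of x and y, if j ∈ S.

The table built from the game will have variables A_j and C_j for 1 ≤ j ≤ r. The **profile** of a DAG is the set of those j for which A_j causes C_j.

**Theorem 1:** From a game φ with r switches one can compute, in time polynomial in the size |φ| of the circuit and in 2^r, a table P over n = O(r + log|φ|) variables with the following properties. Let δ = 2^(−6m−3n−1).

1. P is strictly positive, and no variable has more than 3·2¹² values. Some marginal of a faithful distribution has the same conditional independence relations as P, and every subset of {1,…,r} is the profile of a DAG that matches P.
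2. If S wins, then P has an explanation with profile S.
3. If G matches P and generates a distribution within δ of P, then the profile of G wins.

Thus the independence relations allow every profile, while the table allows exactly the winning ones.

## 5 The Table

### Table Construction Algorithm

**A.) Bits and checks.** Write φ with NOT gates and with AND gates that have two distinct input wires. An accepting computation is a solution of equations modulo 2 of the forms w + u + 1 = 0, w + uv = 0, and, for the output wire, w + 1 = 0.

Replace each wire w by the sum w₁ + w₂ + w₃ of three **shares**, and expand. Each equation now says that a sum of between 4 and 12 terms is zero. Give the equation a matrix of new binary unknowns, with one row per term and three columns. A **row check** says that a row sums to its term. A **column check** says that a column sums to zero.

The shares and matrix entries are the **bits**. Each check involves at most 12 bits. The 3m shares of question wires are the **question bits**.

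**B.) Measured variables.** Choose p so that there are at most 2^p bits and at most 2^p checks. Choose k ≥ 1 with 2^k ≥ 3m. The measured variables are two lists **U** and **T** of p **selectors** each, together with **members**, which are arranged in **groups**:

- the pairs {R, R′}, {K, K′} and {A₀, B₀};
- the pairs {W(i,0), W(i,1)} for 1 ≤ i ≤ k;
- the triples {A_j, B_j, C_j} for 1 ≤ j ≤ r.

So n = 2p + 2k + 3r + 6. The selectors of the group {R, R′} are **T**, and those of every other group are **U**.

Each variable has a **main** coordinate and an **auxiliary** coordinate. The auxiliary coordinate is an integer modulo 3. The main coordinate is binary, except that R's is a string of 12 binary digits. Fix a map from the main values of **U** onto the bits, and a map from the main values of **T** onto the checks.

**C.) Base graph.** The DAG G\* has an edge from each selector of a group to each member of that group, and edges A_j → B_j and A_j → C_j for j ≥ 1. For every way of choosing one member from each group, it has a latent root whose children are the chosen members.

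**D.) Owners.** Give each question bit b a distinct address a(b) in {0,1}^k. K **owns** every bit. The additional owners are as follows.

| Bit b | Additional owners |
|---|---|
| share of a wire of x | A₀, and W(i, a(b)ᵢ) for every i |
| share of a wire of y | B₀, …, B_r, and W(i, a(b)ᵢ) for every i |
| share of a wire of g | B₀ |
| share of a wire of f_j | A_j |

**E.) Ideal table.** Define P₀ as follows. All auxiliary coordinates are 0. The main coordinates of the selectors are independent fair coins, and select a bit b and a check e.

R displays, in its main coordinate, a uniformly random assignment satisfying e, padded with zeros. The owners of b all display one value. This is R's value for b if b occurs in e, and otherwise it is an independent fair coin. All other members display 0.

**F.) Noise.** Let ε = 2^(−n−2)δ. Draw the main coordinates from P₀. Then, independently with probability ε, replace each member's main coordinate by a uniform value. Call the resulting distribution of main coordinates P₁.

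Separately, let each vertex of G\* be the sum modulo 3 of its parents and an independent noise term, which is drawn uniformly with probability ε and is otherwise 0. Let Q be the marginal on **O**.

Output P, in which the main coordinates have distribution P₁ and the auxiliary coordinates independently have distribution Q.

## 6 Complexity Theorems

**Theorem 2:** Both versions of Existence are NEXP-hard. This remains so for strictly positive tables with bounded ranges whose conditional independence relations are those of some marginal of a faithful distribution. The version for weak explanations is NEXP-complete.

The restriction on independence relations is the premise of Spirtes's Question 3.

**Theorem 3:** Both versions of Causation are coNEXP-hard. This remains so for strictly positive tables with bounded ranges that are guaranteed to have an explanation. The version for weak explanations is coNEXP-complete.

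**Corollary:** There is a c > 0 such that every deterministic algorithm for either version of Causation takes at least $2^{2^{cn}}$ steps on infinitely many tables of length $2^{O(n)}$. Moreover, no sound system of proofs, checkable in polynomial time, has proofs of length polynomial in the table for all warranted conclusions of the form "X causes Y."

FCI summarizes its conclusions in a graph described by O(n²) binary digits. The next theorem shows that the possibilities left open by a table have no comparable summary.

**Theorem 4:** Let 𝓕 be any family of subsets of {1,…,r} that is closed under supersets. There is a strictly positive table over O(r) variables with bounded ranges for which the profiles of the explanations, and those of the weak explanations, are exactly 𝓕. For a given r, all these tables have the same conditional independence relations.

For example, a table can establish that a majority of r causal claims are true and leave every majority possible. Every collection of sets of size ⌊r/2⌋ generates a different family. So any notation for the possible profiles needs $2^{\Omega(n)}$ digits in the worst case.

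The margin δ in Theorem 3 can be doubly exponentially small in n. A weaker form of hardness holds with a much larger margin.

**Theorem 5:** For strictly positive tables P with bounded ranges that have an explanation, it is coNP-hard to distinguish the following cases.

1. X causes Y in every DAG that matches P and generates a distribution within 2^(−10n) of P.
2. P has an explanation in which X does not cause Y.

A sample of size $2^{O(n)}$ estimates such a table to within a third of this margin with high probability. If the independence relations are supplied, that sample therefore determines which case holds. The remaining obstacle is computational.

## 7 Open Questions

Question 1: Our upper bounds concern weak explanations. Is Existence for explanations also in NEXP? We have not shown that it is decidable.

Question 2: Does coNEXP-hardness persist with a margin of $2^{-O(n)}$?

Question 3: What is the complexity of Causation when each measured variable has a bounded number of neighbors in the output of FCI?

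## 8 Historical Note

The completeness theorem of Zhang (2008) concerns all graphs that match P, whether or not they generate it, so our results do not conflict with it. Evans (2023) showed that every discrete latent variable model not equivalent to a DAG without latent variables imposes inequalities. Ansanelli, Wolfe and Spekkens (2025) showed, for three and four measured variables, that the full distributions distinguish many structures with the same independence relations. Van Diepen et al. (2023) extend the output of FCI using additional cause-effect criteria. We assume only the Markov and faithfulness conditions.

The earlier hardness results that we know have different inputs or ask different questions. Pitowsky (1991) proved that membership in the correlation polytopes associated with Bell's theorem is NP-complete. Chickering, Heckerman and Meek (2004) proved that finding a Bayesian network with few parameters is NP-hard, for a compactly described distribution. Wang and Zhou (2026) proved that completing the orientation of a partial ancestral graph under background knowledge is NP-hard. Van der Zander, Bläser and Liśkiewicz (2023) obtained NEXP-hardness and more for satisfiability of formulas with summation signs, which describe exponentially large tables succinctly. In our problems the table is written out in full and nothing about the graph is given.

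We use several known ideas.

- Inferring a common ancestor from agreement appears in Fritz (2012) and Steudel and Ay (2015).
- Evans (2016) showed that latent variables with more than two children cannot be dispensed with.
- The bound on latent ranges in Lemma 8 is due to Rosset, Gisin and Wolfe (2018).
- Games whose players see different questions go back to Peterson and Reif (1979).
- Step A adapts the secret sharing used in two-prover zero-knowledge proofs (Dwork et al. 1992) and private circuits (Ishai, Sahai and Wagner 2003). It lets us write down the table without solving the game.
- Meek (1995) proved that almost all discrete parameter values are faithful. A deterministic reduction needs explicit values. We obtain them in Lemma 1 by the random-cluster method of Fortuin and Kasteleyn (1972).

## References

M. Ansanelli, E. Wolfe and R. Spekkens, "The Observational Partial Order of Causal Structures with Latent Variables", arXiv:2502.07891, 2025.

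D. Chickering, "A Transformational Characterization of Equivalent Bayesian Network Structures", *Proceedings of UAI*, 1995.

D. Chickering, D. Heckerman and C. Meek, "Large-Sample Learning of Bayesian Networks is NP-Hard", *Journal of Machine Learning Research*, 5, 2004.

M. van Diepen, I. Bucur, T. Heskes and T. Claassen, "Beyond the Markov Equivalence Class: Extending Causal Discovery under Latent Confounding", *Proceedings of Machine Learning Research*, 213, 2023.

C. Dwork, U. Feige, J. Kilian, M. Naor and S. Safra, "Low Communication 2-Prover Zero-Knowledge Proofs for NP", *Proceedings of CRYPTO*, 1992.

R. Evans, "Graphs for Margins of Bayesian Networks", *Scandinavian Journal of Statistics*, 43, 2016.

R. Evans, "Latent-Free Equivalent mDAGs", arXiv:2209.06534, 2023.

C. Fortuin and P. Kasteleyn, "On the Random-Cluster Model I", *Physica*, 57, 1972.

C. Fortuin, P. Kasteleyn and J. Ginibre, "Correlation Inequalities on Some Partially Ordered Sets", *Communications in Mathematical Physics*, 22, 1971.

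T. Fritz, "Beyond Bell's Theorem: Correlation Scenarios", *New Journal of Physics*, 14, 2012.

Y. Ishai, A. Sahai and D. Wagner, "Private Circuits: Securing Hardware against Probing Attacks", *Proceedings of CRYPTO*, 2003.

S. Lauritzen, A. Dawid, B. Larsen and H. Leimer, "Independence Properties of Directed Markov Fields", *Networks*, 20, 1990.

C. Meek, "Strong Completeness and Faithfulness in Bayesian Networks", *Proceedings of UAI*, 1995.

C. Papadimitriou and M. Yannakakis, "A Note on Succinct Representations of Graphs", *Information and Control*, 71, 1986.

G. Peterson and J. Reif, "Multiple-Person Alternation", *Proceedings of FOCS*, 1979.

I. Pitowsky, "Correlation Polytopes: Their Geometry and Complexity", *Mathematical Programming*, 50, 1991.

J. Renegar, "On the Computational Complexity and Geometry of the First-Order Theory of the Reals, Part I", *Journal of Symbolic Computation*, 13, 1992.

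D. Rosset, N. Gisin and E. Wolfe, "Universal Bound on the Cardinality of Local Hidden Variables in Networks", *Quantum Information and Computation*, 18, 2018.

P. Spirtes, "Building Causal Graphs from Statistical Data in the Presence of Latent Variables", Report CMU-PHIL-23, Carnegie Mellon University, 1991.

B. Steudel and N. Ay, "Information-Theoretic Inference of Common Ancestors", *Entropy*, 17, 2015.

T.-Z. Wang and Z.-H. Zhou, "Complete Causal Structure Identification with Background Knowledge is NP-hard in the Presence of Latent Variables", arXiv:2612.24476, 2026.

C. Wood and R. Spekkens, "The Lesson of Causal Discovery Algorithms for Quantum Correlations", *New Journal of Physics*, 17, 2015.

B. van der Zander, M. Bläser and M. Liśkiewicz, "The Hardness of Reasoning about Probabilities and Causality", *Proceedings of IJCAI*, 2023.

J. Zhang, "On the Completeness of Orientation Rules for Causal Discovery in the Presence of Latent Confounders and Selection Bias", *Artificial Intelligence*, 172, 2008.

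# Appendix

We use the following elementary fact. Suppose each variable is a pair, and the list of first coordinates is independent of the list of second coordinates. Then a conditional independence holds for the pairs exactly when it holds for each list separately.

## A.1 An Explicit Faithful Distribution

**Lemma 1:** Let G be a DAG with at most two directed paths from any vertex to any other, and let 0 < ε < 1. Let the terms ξ_v be independent, each drawn uniformly modulo 3 with probability ε and otherwise equal to 0. Let X_v be the sum modulo 3 of ξ_v and the parents of v. The resulting distribution is faithful to G.

Proof. The distribution is Markov by construction. Let s and t be vertices d-connected given **Z**. It suffices to show that X_s and X_t are dependent conditional on the event E that all variables in **Z** are 0.

For w ∉ **Z**, let κ(w,u) count the directed paths from w to u that have no vertex in **Z** except possibly u. The trivial path is counted when w = u. By hypothesis, κ(w,u) is nonzero modulo 3 whenever such a path exists. By substitution in topological order, E is equivalent to the equations

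$$\xi_u+\sum_{w\notin \mathbf Z}\kappa(w,u)\,\xi_w=0\qquad(u\in\mathbf Z).\tag{1}$$

On E we also have $X_u=\sum_{w\notin\mathbf Z}\kappa(w,u)\xi_w$ for u ∉ **Z**.

Let F be the random set of vertices whose terms are drawn uniformly. Let L(F) be the space of solutions of (1) supported in F. Given E and F, the vector ξ is uniform on L(F). Given E, the probability μ(F) is proportional to

$$\left(\frac{\varepsilon}{3(1-\varepsilon)}\right)^{|F|}3^{\dim L(F)}.$$

We have L(F ∩ F′) = L(F) ∩ L(F′) and L(F ∪ F′) ⊇ L(F) + L(F′). Hence μ(F ∪ F′)μ(F ∩ F′) ≥ μ(F)μ(F′). Under this condition, any two decreasing functions of F have nonnegative covariance (Fortuin, Kasteleyn and Ginibre 1971).

Given E and F, let α(F), β(F) and γ(F) be the probabilities that X_s = 0, that X_t = 0, and that both are 0. Then α(F) is 1 if X_s vanishes on L(F), and 1/3 otherwise. So α is decreasing, and likewise β. Also γ ≥ αβ, since the codimension of an intersection is at most the sum of the codimensions. If γ > αβ for even one F, then X_s and X_t are dependent given E. We now find such an F.

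Split a d-connecting path at its colliders, and follow a directed path from each collider to the first member of **Z** on it. This gives a sequence s = u₀, w₁, u₁, …, w_l, u_l = t in which the interior uᵢ are in **Z**, the wᵢ are not, and κ(wᵢ,uᵢ₋₁) and κ(wᵢ,uᵢ) are nonzero. Take a shortest sequence with these properties. Then κ(wᵢ,u_j) = 0 unless j is i − 1 or i, since otherwise it could be shortened. In particular, the wᵢ are distinct, and so are the uᵢ.

Let F consist of the wᵢ and of the members of **Z** other than the uᵢ. The equations (1) for the interior uᵢ make the terms at w₂, …, w_l nonzero multiples of the term at w₁. The remaining equations determine the terms in F ∩ **Z**. So L(F) has dimension one, and neither X_s nor X_t vanishes on it. Thus γ(F) = 1/3 > 1/9 = α(F)β(F). Q.E.D.

The lemma applies to G\*. The only pairs of vertices joined by two directed paths consist of a selector in **U** and a B_j or C_j with j ≥ 1, and no pair is joined by more.

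## A.2 The Checks

**Lemma 2:**

1. If an assignment to the bits satisfies all checks, the sums of the shares form an accepting computation of φ.
2. Fix an accepting computation. Independently for each wire, draw its shares uniformly subject to their sum. Then, independently for each matrix, draw it uniformly subject to its checks. For any check e, the bits of e are uniform over the assignments satisfying e, and any single bit b outside e is a fair coin independent of them.

Proof. For part 1, the sum of all entries of a matrix is zero by the column checks, and it is the sum of the terms by the row checks.

For part 2, the check e and the bit b together involve at most two shares of any wire. So the shares involved are independent fair coins.

Now condition on all shares. The terms of each equation sum to zero. So if one row and one column of its matrix are deleted, every filling of the remaining entries extends uniquely to a matrix satisfying the checks. The remaining entries are therefore independent fair coins.

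If e is a row check, delete a different row and some column, neither containing b. If e is a column check, delete a different column and some row, neither containing b. This is possible because there are three columns and at least four rows. All but one of the entries of e remain, as does b if it lies in this matrix. The last entry of e is determined by the check. If b lies in another matrix, it is a fair coin independent of this matrix. Part 2 follows. Q.E.D.

Inspection of the two kinds of check also shows that each single bit is a fair coin under a uniform satisfying assignment, whether or not φ has an accepting computation.

## A.3 The Table and Its Explanations

**Lemma 3:** P is strictly positive, is within δ of P₀, and can be computed in time polynomial in |φ| and 2^r. G\* matches P.

Proof. Positivity is immediate from step F. G\* has at most 2^(n+1) vertices, so step F involves at most 2^(n+2) events of probability ε. If none occurs, the outcome is the one drawn from P₀. This bounds the distance by δ.

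The table has at most 2¹²·6ⁿ entries, and n = O(r + log|φ|). P₁ is computed from P₀ by applying the noise to one member at a time. Each Fourier coefficient of Q corresponds to a linear combination of the measured variables modulo 3. It equals (1 − ε)^h, where h is the number of noise terms with nonzero coefficient in that combination. Fourier inversion gives Q exactly. Since the coefficients are real, the cube roots of unity can be replaced in the inversion by their real parts, 1 and −1/2. All these numbers have polynomial length.

By Lemma 1, G\* matches Q. It remains to show that P₁ satisfies every d-separation of G\* among measured variables. Fix one, and let **M** be the set of members that are ancestors of the variables in it.

Suppose **M** lies within one group. Given the selectors, at most one member of that group is nonconstant under P₀, and its distribution depends only on the group's own selectors. So the marginal of P₁ on **M** and the selectors is Markov to the subgraph of G\* that they induce. The d-separation holds in that subgraph, and hence in P₁.

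Suppose instead that **M** meets two or more groups. Any two members in different groups have a common latent parent. So the latent parents of **M** form a connected set in the moral graph. Every vertex of **M**, and every selector with a child in **M**, is adjacent to that set. One side of the d-separation therefore consists of selectors with no child in **M**. These must belong to **T**, and **M** must omit R and R′. Under P₁ the selectors in **T** are independent of one another, and jointly independent of all other variables outside {R, R′}. So the independence holds. Q.E.D.

For S ⊆ {1,…,r}, divide each group into two **sides**. The sides of a pair are its two members. The sides of triple j are {A_j, B_j} and {C_j} if j ∈ S, and {A_j, C_j} and {B_j} otherwise.

Let G(S) have the same edges among measured variables as G\*. For every choice of one side from each group, let it have a latent root whose children are the members of the chosen sides.

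**Lemma 4:** Q is the marginal of a distribution faithful to G(S).

Proof. The children of each latent vertex of G\* determine a choice of sides. Let each latent vertex of G(S) be the tuple of the latent vertices of G\* that determine its choice. Call these its components. The distribution of Lemma 1 then becomes a distribution Markov to G(S), with marginal Q.

Take a shortest path that d-connects two vertices given **Z** in G(S). We claim that it contains no segment A_j ← L → D, in either direction, in which L is latent and D is the other member of A_j's side.

If A_j is an endpoint, or the other edge at A_j is out of A_j, the segment can be replaced by A_j → D. Otherwise the other edge is H → A_j for a root H. Then H is also a parent of D, and H → A_j ← L → D can be replaced by H → D. Either replacement gives a shorter d-connecting path, which proves the claim.

The two neighbors of an interior latent vertex on the path thus lie in different groups. So some component of that vertex is a parent of both in G\*. Similarly, a latent endpoint has a component that is a parent of its neighbor. Substituting these components gives a d-connecting path in G\*, where the latent vertices in **Z** are replaced by all their components. By Lemma 1 its endpoints are conditionally dependent. Hence so are the original endpoints. Q.E.D.

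For j ∉ S with j ≥ 1, the vertices A_j and C_j have the same parents in G(S), apart from the edge between them. Reversing such an edge preserves acyclicity and all d-separations (Chickering 1995). Let G′(S) be the result of reversing all these edges. It has profile S. By Lemmas 1, 3 and 4, it matches P.

**Lemma 5:** If S wins, then G′(S) is an explanation of P.

Proof. We first generate P₁ from G(S). Let the question bits be independent fair coins.

Store each share b of a wire of x in a latent vertex whose children include R, K, A₀, …, A_r and all W(i, a(b)ᵢ). Store each share b of a wire of y in one whose children include R, K, B₀, …, B_r and all W(i, a(b)ᵢ).

Then B₀ can compute y, and each A_j can compute x. For j ∈ S, A_j has the same latent parents as B_j, and so can compute y as well. Each of these members can therefore compute its answer in a winning strategy.

Store the coins needed to split an answer into shares in a latent parent of R, K and the member who gives that answer. Store the coins for all other shares, and for the matrices, in a latent parent of R and K. Now R and K can compute every bit, and every owner can compute the bits it owns. Conditional on x and y, the bits are distributed as in Lemma 2.

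Let R display the selected check, let the owners display the selected bit, and let all other members display 0. By Lemma 2 this gives the main coordinates of P₀. Private noise at the members gives P₁.

Take the independent product of this distribution with that of Lemma 4. It is faithful to G(S), hence to G′(S), and its marginal is P. Q.E.D.

## A.4 Arbitrary Explanations

In a distribution Markov to a DAG, each variable can be represented as a function of its parents and an independent noise term (see Evans 2016, Section 2). We call these terms **sources**.

A measured vertex u is a **measured parent** of a measured vertex v if there is a directed path from u to v with latent interior. The vertex v **sees** its own source, and the source of each latent vertex that has such a path to v. After substitution, each measured variable is a function of its measured parents and the sources it sees.

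If one measured vertex is a measured parent of another, or the two see a common source, they are joined by a path with latent interior and no colliders. No set of measured variables d-separates such a pair.

**Lemma 6:** Let G match P and have profile S.

1. Selectors have no measured parents. No two selectors see a common source, and a selector shares no source with a member of a group for which it is not a selector.
2. The measured parents of a member lie among its own selectors and its own group.
3. The two members of a pair share no source, and neither is a measured parent of the other. The same holds for B_j and C_j.
4. If j ≥ 1 and j ∉ S, then A_j and B_j share no source, and B_j is not a measured parent of A_j.

Proof. G has the same measured d-separations as G\*. In G\*, the empty set separates any two selectors. It also separates a selector from any member that is not its child. The members of a pair are separated by their selectors, and B_j and C_j are separated by **U** ∪ {A_j}. This proves part 3 and the claims about sources in part 1. It also shows that a selector can be a measured parent only of members of its own groups.

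Suppose that **Z** d-separates s and t but **Z** ∪ {u} does not. Then u is not an ancestor of {s,t} ∪ **Z**. Otherwise the two moral graphs would coincide, and enlarging a separator could not destroy separation.

Apply this to the separation just displayed for each group. Adding a member u of any other group destroys it in G\*, since u shares latent parents with both endpoints. So in G, u is not an ancestor of any member of that group or of its selectors. At least two groups have selectors **U**, so no member is an ancestor of **U**. A selector in **T** is separated from K by the empty set, but not by {R} or by {R′}. So no member is an ancestor of **T** either. This completes parts 1 and 2.

Suppose that part 4 fails. Then there is a path from B_j into A_j with latent interior and no colliders.

No measured set separates A_j and C_j. So they are joined by an inducing path, that is, a path on which every measured interior vertex is a collider and every collider is an ancestor of an endpoint (Spirtes 1991, Theorem 1). This path is into A_j, for otherwise A_j would cause C_j (ibid., Appendix, Lemma 4).

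Join the two paths at A_j. All vertices of the resulting walk are ancestors of {A_j, B_j, C_j}, and all its measured interior vertices are colliders. Skipping the colliders connects B_j to C_j through latent vertices alone in the moral graph of {A_j, B_j, C_j} ∪ **U**. This contradicts their separation by **U** ∪ {A_j}. Q.E.D.

**Lemma 7:** If G matches P and generates a distribution P′ within δ of P, then its profile S wins.

Proof. P′ is within η = 2δ = 2^(−6m−3n) of P₀. Put

$$\eta_1=2\cdot16^p\,\eta,\qquad \eta_2=(1+2n2^p)\,\eta_1 .$$

Since n ≥ 2p + 6, we have η₂ < 2^(−6m)/6.

**Step 1: Defining all bits on one probability space.** For each bit b fix a value u(b) of **U** that selects it. For each check e fix a value t(e) of **T** that selects it. Take their auxiliary coordinates to be 0. Under P₀ each pair (u(b), t(e)) has probability 4^(−p). So it has positive probability under P′, and the conditional distributions of P′ and P₀ given it are within 2·4^p·η of each other.

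By Lemma 6, the sources fall into three disjoint lists: those seen by **U**, those seen by **T**, and the rest, which we call **ordinary**. **U** is a function of the first list, and **T** of the second. R and R′ see nothing in the first list. The other members see nothing in the second.

For each b, let ζ_b be a copy of the first list conditioned on **U** = u(b). For each e, let ζ_e be a copy of the second list conditioned on **T** = t(e). Let ω be the random list whose independent **entries** are the ordinary sources and all these copies.

Using the mechanisms of G, compute R and R′ "under e" from the ordinary sources and ζ_e. Compute the other members "under b" from the ordinary sources and ζ_b. For each b and e, these values jointly have the distribution of P′ conditioned on (u(b), t(e)).

Call ω **good** if, for every b and e, they lie in the support of the corresponding conditional of P₀. There are at most 4^p pairs (b,e), so ω fails to be good with probability at most η₁.

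Let val_b(ω) be the main coordinate of K under b. If ω is good, then under b every owner displays val_b, and every other member outside {R, R′} has value (0,0). Also, R under e displays a satisfying assignment that agrees with val_b for every b in e. So the values val_b satisfy all checks.

**Step 2: Locating each bit.** Call a member **restricted** if it belongs to a pair, or to a triple j with j ∉ S. Let D_b consist of ζ_b and the ordinary sources seen by every restricted owner of b. We show that val_b is nearly a function of D_b.

Let v be a restricted owner of b. Let h_v(ω) be the main coordinate produced by its mechanism under b when any measured parents in its own group are replaced by (0,0). By Lemma 6, h_v uses only ζ_b and ordinary sources that v sees. No other member of v's group owns b, so h_v = val_b whenever ω is good.

List the restricted owners as v₁, …, v_l, and let ω′ be an independent copy of ω. Put ω⁰ = ω. Obtain ωⁱ from ωⁱ⁻¹ by taking from ω′ every entry other than ζ_b and the ordinary sources seen by vᵢ.

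Each ωⁱ has the distribution of ω, and $h_{v_i}$ is unchanged at step i. So val_b changes at that step with probability at most 2η₁. The last list agrees with ω on D_b and with ω′ elsewhere. Fixing a suitable value of ω′ gives a function b̂ of the entries in D_b alone such that

$$\Pr(\hat b\ne \mathrm{val}_b)\le 2n\eta_1 .$$

The functions b̂ therefore satisfy all checks with probability at least 1 − η₂. The distribution of each is within η₂ < 1/6 of a fair coin, so each takes either value with probability at least 1/3.

**Step 3: Disjointness.** Parts 3 and 4 of Lemma 6 give three facts.

(a) The sets D_b of distinct question bits are disjoint. Their addresses differ at some i, so one is owned by W(i,0) and the other by W(i,1).

(b) The set for a share of g is disjoint from the set for any share of x. These bits are owned by B₀ and A₀ respectively.

(c) If j = 0 or j ∉ S, the set for a share of f_j is disjoint from the set for any share of y. These bits are owned by A_j and B_j respectively.

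**Step 4: Extracting a strategy.** For each question bit b and each s in {0,1}, independently draw values for the entries in D_b from their distribution conditional on b̂ = s. Independently draw, once, the entries that lie in none of these sets.

Given x and y, prescribe the first share of each question wire to be that wire's value, and the other two shares to be 0. Form ω(x,y) by using, for each question bit, the draw that corresponds to its prescribed value.

By (a), the functions b̂ of the question bits are independent. So ω(x,y) has the distribution of ω conditioned on an event of probability at least 3^(−3m). The probability that some check fails at ω(x,y) is thus at most 27^m·η₂. There are 2^m pairs (x,y), and 54^m·η₂ < 1. Hence the draws can be fixed so that the functions b̂ satisfy all checks at every ω(x,y).

By Lemma 2, summing shares gives an accepting computation with questions x and y. By (b), its answer g depends only on y. By (c), its answer f_j depends only on x when j = 0 or j ∉ S. So S wins. Q.E.D.

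**Proof of Theorem 1.** The running time and part 1 follow from Lemmas 1, 3 and 4 and the definition of G′(S). The distribution Q is the required marginal of a faithful distribution. Part 2 is Lemma 5, and part 3 is Lemma 7. Q.E.D.

## A.5 Complexity

**Lemma 8:** Deciding whether a table has a weak explanation is in NEXP. So is deciding whether it has one in which X does not cause Y.

Proof. Given a weak explanation, combine the sources that are seen by the same set of measured variables. There are then at most 2ⁿ ≤ N sources. Form the DAG with these sources as latent roots, each pointing to the variables that see it, and with an edge into each measured variable from each of its measured parents. It generates P, and it has the same d-separations and ancestor relations on **O** as the original (Evans 2016, Sections 3 and 4).

P is the average, over the values of any one source, of the conditional distributions of **O** given that value. These lie in an affine space of dimension N − 1. By Carathéodory's theorem, that source can be given a distribution on at most N values without changing P or the other sources. Do this for each source in turn. Each measured variable is then a function specified by a list of at most N^(N+1) values.

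A nondeterministic machine guesses the graph and these lists. It compares the measured d-separations with the independence relations of P, and checks the condition on X and Y if there is one.

It remains to decide whether suitable probabilities for the sources exist. This is a system of O(N²) polynomial equations and inequalities, of degree at most N, in at most N² real unknowns. A system of s conditions of degree at most d in l unknowns can be decided in time $(sd)^{O(l)}$ times a polynomial in the length of the coefficients (Renegar 1992). The total time is therefore exponential in a polynomial of the input length. Q.E.D.

**Proof of Theorem 2.** It is NEXP-complete to decide whether a graph whose vertices are the binary strings of a given length, and whose adjacency relation is given by a circuit, is 3-colorable (Papadimitriou and Yannakakis 1986).

Given such a graph, let x and y name vertices. Let φ say that f and g are each one of three colors, that f = g if x = y, and that f ≠ g if x and y are distinct and adjacent. Functions f(x) and g(y) make φ always true exactly when they are the same proper coloring.

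Take r = 0 and f₀ = f. By Theorem 1, the table has an explanation if the graph is colorable, and has no weak explanation otherwise. Lemma 8 gives the upper bound. Q.E.D.

**Proof of Theorem 3.** Use the same circuit with r = 1, f₁ = f, and f₀ empty. The set {1} always wins: take g constant, and let f equal g when x = y and be another color otherwise. So the table always has an explanation.

The empty set wins exactly when the graph is colorable. If it is colorable, some explanation has A₁ not causing C₁. If it is not, A₁ causes C₁ in every weak explanation. Lemma 8 gives the upper bound. Q.E.D.

**Proof of the Corollary.** By the time hierarchy theorem, some language in EXP is not decidable in time O(2^ℓ) on inputs of length ℓ. Since EXP ⊆ coNEXP, the preceding reduction maps its instances in polynomial time to tables of length $2^{O(n)}$ with n ≤ a·log₂ℓ, for a constant a. Put c = 1/(2a). An algorithm that took fewer than $2^{2^{cn}}$ steps on all but finitely many of these tables would decide the language in time $2^{\sqrt{\ell}}$ plus a polynomial. This is a contradiction.

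Proofs of polynomial length would give coNEXP ⊆ NP ⊆ EXP. Taking complements gives NEXP ⊆ EXP, and hence NEXP ⊆ coNEXP ⊆ NP. This contradicts the nondeterministic time hierarchy theorem. Q.E.D.

**Proof of Theorem 4.** Let y have r wires, let each of f₁, …, f_r have one, and let the other blocks be empty. Let φ say that {j : f_j = y_j} belongs to 𝓕. A circuit of size O(r2^r) suffices.

If S ∈ 𝓕, then S wins by setting f_j = y_j for j ∈ S, because 𝓕 is closed under supersets. Conversely, suppose that S wins. For j ∉ S the answer f_j is constant, so some y disagrees with all of these answers. For that y, the set {j : f_j = y_j} is contained in S and belongs to 𝓕. Hence S ∈ 𝓕.

Apply Theorem 1, using the same p and k for all families with the given r. The independence relations are those of G\*, which depends only on p, k and r. Q.E.D.

**Proof of Theorem 5.** Use the game of Theorem 3 for an explicitly given graph, padded with isolated vertices so that its number of vertices M is a power of two. Colorability of such graphs is NP-complete. The circuit has size polynomial in M, and m = 2·log₂M. Choose p large enough that also 2^p ≥ M. Then m ≤ n, so δ ≥ 2^(−10n). By Theorem 1, with X = A₁ and Y = C₁, the first case holds if the graph is not 3-colorable, and the second holds if it is. Q.E.D.
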